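# Exact recovery and minimax rates of the conditional high risk point for rough functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time at which a conditional hazard is largest is usually estimated assuming that the hazard is twice differentiable, and the rates obtained are slower than $n^{-1/2}$. We determine how much can be gained when the hazard follows a rough covariate curve instead. We consider a Cox model with an unknown $s$-Hölder baseline and a continuously observed Gaussian covariate of regularity $\alpha\in(0,2)$, of fractional Brownian or Matérn type. For $s>\alpha$ we find, up to constants, the minimax probability of missing the high risk point of a new curve by more than $\delta$, for every $\delta$ from zero to a small multiple of $n^{-1/(2s+1)}$. If $\alpha<1$, the point is recovered exactly, except with probability of order $n^{-(s-\alpha)/(2s+1)}$. If $\alpha=1$, the accuracy is stretched exponential. If $1<\alpha<2$, the classical exponent is divided by $\alpha-1$. The main tool is a sharp bound, uniform over all drifts, on near ties at the maximum of these Gaussian processes.

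## 1 Introduction

In nonparametric statistics for functional data, irregular curves are usually a handicap. Kernel estimates average over the sample curves lying in a small ball, and rough processes put little mass on small balls (Ferraty and Vieu, 2006). The resulting slow rates cannot be avoided in general (Mas, 2012). This paper treats a problem in which irregularity helps, and measures by how much.

### The maximum of the conditional hazard

Let $X$ be a lifetime, $Z$ a curve and $h^z$ the hazard of $X$ given $Z=z$. The high risk point $\theta(z)$ is the maximiser of $h^z$ on a compact interval. Its estimation without covariates was studied by Quintela-del-Río (2006). Rabhi, Keddani and Hammou (2015) maximise the functional kernel estimate of Ferraty, Rabhi and Vieu (2008). They state an almost complete[^1] rate, and asymptotic normality at the scale
$$(nh_H^3\phi_z(h_K))^{-1/2},$$
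where $h_H,h_K$ are bandwidths and $\phi_z$ is the small ball probability.

The factor $\phi_z(h_K)$ is the cost of having no model for the effect of the curve, and a proportional hazards model removes it. The factor $h_H^3$ has another origin. The hazard is assumed to be $\mathcal C^2$, so the error is that of an estimated derivative divided by the curvature at the peak. For an $s$-smooth function this leads to the rate $n^{-(s-1)/(2s+1)}$, which is optimal for a density mode even without covariates (Has'minskii, 1979; Romano, 1988).

In the Cox (1972) model with a time-dependent covariate, $h^z(x)=\exp\{g(x)+\beta z(x)\}$, the hazard is only as smooth as the curve. We show that this removes the second barrier. Suppose that $g$ is $s$-Hölder, that $\beta$ is positive and bounded away from $0$ and $\infty$, and that $Z$ is a Gaussian process of regularity $\alpha<\min(s,2)$, as specified in (H1)–(H3) below. Put $b=n^{-1/(2s+1)}$. We prove that the minimax probability of an error larger than $\delta$, at a new random curve, is of exact order
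$$\pi_n(\delta)=\min\Big\{1,\ b^{s-1}\int_\delta^b u^{-\alpha}\,du\Big\},\qquad 0\le\delta\le c_0b.\tag{1}$$

| Regularity of $Z$ | Best possible performance |
|---|---|
| $0<\alpha<1$ | no error at all, except with probability $\asymp n^{-(s-\alpha)/(2s+1)}$ |
| $\alpha=1$ | $\log(1/\text{error})$ of order $n^{(s-1)/(2s+1)}$ |
| $1<\alpha<2$ | error of order $n^{-(s-1)/((\alpha-1)(2s+1))}$ |

For example, when $s=2$ the classical rate is $n^{-1/5}$. With $\alpha=5/4$ it becomes $n^{-4/5}$. With a Brownian covariate, the estimate equals $\theta(Z)$ except with probability of order $n^{-3/10}$. One kernel estimate attains all these bounds without knowing $\alpha$.

The closest statistical work concerns points of impact. McKeague and Sen (2010) and Kneip, Poss and Sarda (2016) showed that rough predictors allow fast estimation of a time point. There the point is a parameter common to all curves. Here it changes with the curve and depends on an unknown function. Our passage from near ties to fast rates is analogous to the use of margin conditions in classification (Audibert and Tsybakov, 2007), but the margin condition has to be proved, at every scale.

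### Near ties of Gaussian maxima

We show that, for any continuous drift $g$, the probability that $Z+g$ comes within $\varepsilon$ of its maximum at distance at least $\ell$ from its maximiser is at most $C\varepsilon\ell^{-\alpha}$. This order is attained.

For Brownian motion the shape of the path at its maximum is classical (Denisov, 1984), and Mönch (2026) studies it for rough fractional Brownian motion. Belloni, Fang and Shen (2024) treat near ties between maxima over two fixed index sets. Ota (2026) bounds second moments of the size of the set of near maximisers of a general Gaussian process, linearly in $\varepsilon$ and uniformly in the drift. For fractional Brownian motion, such a bound in the canonical metric gives $C\varepsilon\ell^{-2\alpha}$ by Markov's inequality, which is not enough for (1).

Our proof begins with a known device: split according to the location of the maximum and condition on all coefficients but one. It underlies the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and Gaussian anti-concentration (Chernozhukov, Chetverikov and Kato, 2015; see also [14]). Used alone, it loses a factor $\sqrt{\log(1/\ell)}$. We remove that factor by showing that the best constant $m$ satisfies $m\le C\sqrt{1+m}$.

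Section 2 gives the model and the estimate. Section 3 contains the near-tie inequality, almost complete exact recovery and the upper bound in (1). Section 4 proves the lower bound. The technical lemmas are proved in Section 5.

[^1]: A sequence $T_n$ converges to $0$ almost completely if $\sum_n\mathbb P(|T_n|>\varepsilon)<\infty$ for every $\varepsilon>0$.

## 2 Estimation with a time-dependent functional covariate

Let $(Z_i,X_i)$, $1\le i\le n$, be i.i.d. pairs with $Z_i\in\mathcal F=\mathcal C[0,3]$. Let $Z$ be a further curve with the same law, independent of the sample. Put $\mathcal S=[1,2]$. For a continuous function $v$, let $\tau(v)$ be its smallest maximiser on $\mathcal S$. We assume the following.

**(H1)** $h^z(x)=\exp\{g(x)+\beta z(x)\}$ for $0\le x\le3$. After time $3$ the hazard plays no role, and we set it equal to $1$.

**(H2)** For given $s>0$ and $B\ge1$, the unknown pair $(g,\beta)$ lies in
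$$\Theta=\{\|g\|_{\mathcal C^s[0,3]}\le B,\ \ 1/B\le\beta\le B\}.$$
The norm controls the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constant of the last one.

**(H3)** $Z$ is the restriction of a centred continuous Gaussian process on $\mathbb R$. This process is either a fractional Brownian motion of index $\alpha\in(0,1)$, or stationary with spectral density $f(u)\asymp(1+|u|)^{-1-2\alpha}$, where $\alpha\in(0,2)$.

Thus $\theta(z)=\tau(z+g/\beta)$. Unless indicated otherwise, the constants $c,C>0$ depend only on $s$, $B$, the kernel below and the law of $Z$.

Call a finitely supported signed measure $\mu$ of total mass zero a *contrast*, and write $\widehat\mu(u)=\int e^{iut}d\mu(t)$. In both cases of (H3), every contrast satisfies
$$\operatorname{Var}\int Z\,d\mu=\int|\widehat\mu|^2f,\qquad c(1+|u|)^{-1-2\alpha}\le f(u)\le C|u|^{-1-2\alpha}.\tag{2}$$
Since $f>0$, no nonzero signed measure on $[1/2,3]$ annihilates $Z$ almost surely. Hence the Gaussian law of $Z$ has full support in $\mathcal C[1/2,3]$.

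### The kernel estimate

Put
$$N_i(x)=\mathbf 1\{X_i\le x\},\qquad N=\sum_iN_i,\qquad S_n(x,\beta')=\sum_i\mathbf 1\{X_i\ge x\}e^{\beta'Z_i(x)}.$$
Let $\widehat\beta$ be the smallest maximiser over $[1/B,B]$ of the log partial likelihood
$$\mathcal L(\beta')=\sum_i\int_{\mathcal S}\{\beta'Z_i(x)-\log S_n(x,\beta')\}\,dN_i(x).$$
Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. With $b=n^{-1/(2s+1)}$ and $K_b=b^{-1}K(\cdot/b)$, define
$$\widehat\lambda(x)=\int\frac{K_b(x-u)}{S_n(u,\widehat\beta)}\,dN(u),\qquad \widehat h^z(x)=\widehat\lambda(x)e^{\widehat\beta z(x)},\qquad\widehat\theta(z)=\tau(\widehat h^z).$$
These ingredients are standard (Andersen and Gill, 1982; Ramlau-Hansen, 1983). Throughout, $n$ is sufficiently large.

**Remark 1.** Hypothesis (H3) covers Brownian motion, the Ornstein–Uhlenbeck process and the Matérn processes of smoothness below $2$. Our model is more restrictive than that of Rabhi et al. (2015) in its dependence on $z$, and it does not satisfy their $\mathcal C^2$ assumption. The results are therefore not faster rates over their class. As in their paper, the curves are observed in full.

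## 3 Estimate of the maximum of the conditional hazard function

For $\ell>0$ define the gap
$$\Gamma_\ell(v)=\min\{v(\tau(v))-v(t):t\in\mathcal S,\ |t-\tau(v)|\ge\ell\},\qquad\min\emptyset=\infty.$$
We use the same notation when $\mathcal S$ is replaced by a finite subset $T$.

**Theorem 1.** *Under (H3) there is a constant $C$, depending only on the law of $Z$, such that for every continuous $g$ and all $\ell,\varepsilon>0$,*
$$\mathbb P\{\Gamma_\ell(Z+g)\le\varepsilon\}\le C\varepsilon\ell^{-\alpha}.\tag{3}$$

**Proof.** The first lemma shows that a bound of this form limits how far an independent perturbation moves the maximiser.

**Lemma 1.** *On $\mathcal S$ or a finite subset, let $V$ be a random continuous function with $\mathbb P\{\Gamma_L(V)\le\varepsilon\}\le m\varepsilon L^{-\alpha}$ for all $L,\varepsilon>0$. Let $(Y,\Omega)$ be independent of $V$, with $Y$ continuous, $\Omega(x,L)$ nondecreasing in $L$, and*
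$$|Y(t)-Y(x)|\le\Omega(x,|t-x|),\qquad\sup_x\|\Omega(x,L)\|_4\le w(L).$$
*Put $x_0=\tau(V)$ and $d=|\tau(V+Y)-x_0|$. Then, for $k=0,1,2$,*
$$\mathbb E[\Omega(x_0,d)^k;\ L<d\le2L]\le2m\,w(2L)^{k+1}L^{-\alpha}.$$

Call a centred continuous Gaussian process $Y$ on $[0,3]$ *dominated* if
$$\operatorname{Var}\int Y\,d\mu\le\tfrac12\operatorname{Var}\int Z\,d\mu$$
for all contrasts. Additive constants do not affect $\tau$ or $\Gamma_\ell$. Up to such a constant, we may then realise $Z$ as
$$Z=Z'+Y,\qquad Z'=Z^*/\sqrt2+R,\tag{4}$$
where $Z^*,R,Y$ are independent, $Z^*$ is a copy of $Z$ and $R$ is centred Gaussian. The process $R$ has a continuous version by Kolmogorov's criterion. If $Z$ satisfies (3) for all drifts with constant $m$, then conditioning on $R$ shows that $Z'$ does so with constant $\sqrt2m$.

Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[-1,2]$ and to $0$ outside $(-2,3)$. For $0<r\le1$ put
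$$\psi_j(t)=\psi(t/r-j),\qquad I_j=[jr,(j+1)r),\qquad j(x)=\lfloor x/r\rfloor.$$
At most five $\psi_j$ are nonzero at any point. For $x\in I_j$,
$$\psi_j(t)=1\ \text{ if }|t-x|\le r,\qquad\psi_j(t)=0\ \text{ if }|t-x|\ge3r.\tag{5}$$

**Lemma 2.** *There is $\kappa>0$ such that, for every $r\le1$, the process $Y=\sigma\sum_j\xi_j\psi_j$ is dominated, where $\sigma=\kappa r^\alpha$ and the $\xi_j$ are independent standard normal variables.*

We first work on a finite set $T\subset\mathcal S$. Let $m$ be the least constant for which (3) holds on $T$ for all $g,\ell,\varepsilon$. It is finite, because each $Z(t)-Z(t')$ with $t\ne t'$ has a bounded density and $\Gamma_\ell=\infty$ for $\ell>1$. Take $\ell\le1$ and $r=\ell/3$, and use (4) with the process of Lemma 2. Write $V=Z+g$ and $\tau=\tau(V)$.

*Step 1.* Condition on $Z'$ and on all coefficients except $y=\xi_j$, so that $V=W+\sigma y\psi_j$ with $W$ fixed. If $\tau\in I_j$ and $\Gamma_\ell(V)\le\varepsilon$, then (5) gives
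$$0\le\max_{\{\psi_j=1\}}W+\sigma y-\max_{\{\psi_j=0\}}W\le\varepsilon.$$
These values of $y$ lie in an interval of length $\varepsilon/\sigma$. Increasing $y$ from any one of them leaves $\tau$ unchanged, since $\psi_j(\tau)=\max\psi_j$.

The normal density satisfies $\varphi(y)\le\int_y^\infty u^+\varphi(u)\,du$. At each of these values it is therefore at most the conditional expectation of $\xi_j^+\mathbf 1\{\tau\in I_j\}$. Integrating and summing over $j$ gives
$$\mathbb P\{\Gamma_\ell(V)\le\varepsilon\}\le\frac\varepsilon\sigma\,\mathbb E\,\xi_{j(\tau)}^+.\tag{6}$$

*Step 2.* Apply Lemma 1 to $Z'+g$ and $Y$, with
$$\Omega(x,L)=10\sigma\max\{|\xi_j|:|j-j(x)|\le L/r+4\},\qquad w(L)=C\sigma(1+L/r)^{\alpha/4}.$$
We have $\sigma|\xi_{j(\tau)}|\le\Omega(x_0,d)$. Splitting according to $d\le r$ or $2^ir<d\le2^{i+1}r$, we obtain
$$\sigma^2\,\mathbb E\,\xi_{j(\tau)}^2\le w(r)^2+Cm\sum_{i\ge0}w(2^{i+1}r)^3(2^ir)^{-\alpha}\le C\sigma^2(1+m).$$
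Together with (6), this yields $m\le C\sqrt{1+m}$. Hence $m$ is bounded independently of $T$.

*Step 3.* If $\Gamma_\ell(V)\le\varepsilon$ on $\mathcal S$, then by continuity $\Gamma_{\ell/3}(V)\le2\varepsilon$ on every sufficiently fine grid. Fatou's lemma gives (3). $\square$

Now that (3) holds on $\mathcal S$, Step 2 applies there too. For every continuous $g$ and every $r\le1$, it gives
$$\mathbb E\,\xi^2_{j(\tau(Z+g))}\le C.\tag{7}$$

**Theorem 2.** *Assume (H1)–(H3) with $\alpha<\min(s,1)$, and fix $(g,\beta)\in\Theta$. For almost every curve $z$ and every $q>0$,*
$$\mathbb P\{\widehat\theta(z)\ne\theta(z)\}=\mathcal O(n^{-q}),$$
*with a constant that may depend on $z$ and $q$. In particular, $(\widehat\theta(z)-\theta(z))/u_n\to0$ almost completely for every positive sequence $u_n$.*

**Proof.** We use the following control of the estimation error.

**Lemma 3.** *Assume (H1)–(H3). There are events $G_n$, determined by the sample, on which $\widehat\lambda>0$ on $\mathcal S$, with $\sup_\Theta\mathbb P(G_n^c)=\mathcal O(n^{-q})$ for every $q$, and with the following property. Set $\Delta=\widehat\beta^{-1}\log\widehat\lambda-g/\beta$ on $G_n$ and $\Delta=0$ elsewhere, and put*
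$$\Omega(x,L)=\sup\{|\Delta(t)-\Delta(x)|:t\in\mathcal S,\ |t-x|\le L\}.$$
*For every $p\ge4$, uniformly over $\Theta$ and $x\in\mathcal S$,*
$$\|\Omega(x,L)\|_p\le w_p(L):=C_p\,b^s\begin{cases}(L/b)^{s\wedge1},&L\le b,\\(L/b)^{1/p},&L>b.\end{cases}$$

On $G_n$ we have $\widehat\theta(z)=\tau(z+g/\beta+\Delta)$. Choose $\gamma\in(\alpha,s\wedge1)$. By Theorem 1 and the Borel–Cantelli lemma, almost surely $\Gamma_{2^{-i}}(Z+g/\beta)$ is positive for all $i$ and exceeds $2^{-i\gamma}$ for all large $i$. So for almost every $z$ there is $c(z)>0$ such that
$$\Gamma_L(z+g/\beta)\ge c(z)L^\gamma\quad\text{for all }L>0.$$

Suppose that $G_n$ occurs and $\widehat\theta(z)\ne\theta(z)$. Then $\Omega(\theta(z),2L)\ge c(z)L^\gamma$ for some $L\in b\,2^{\mathbb Z}$. For $p>\max(4,1/\gamma)$, this has probability at most
$$\sum_{L\in b2^{\mathbb Z}}\Big(\frac{w_p(2L)}{c(z)L^\gamma}\Big)^p\le C(z,p)\,b^{(s-\gamma)p}.$$
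Since $p$ can be taken arbitrarily large, the result follows. $\square$

**Theorem 3.** *Assume (H1)–(H3) with $s>\alpha$. For $0\le\delta\le b/2$,*
$$\sup_\Theta\mathbb P\{|\widehat\theta(Z)-\theta(Z)|>\delta\}\le C\pi_n(\delta).$$

**Proof.** Fix $p>\max(4,1/\alpha)$. By Theorem 1 and Lemma 3, we may apply Lemma 1 with $k=0$, $V=Z+g/\beta$ and $Y=\Delta$. The probability is at most
$$\mathbb P(G_n^c)+C\sum_{L\in b2^{\mathbb Z},\ 2L>\delta}w_p(2L)L^{-\alpha}.$$
The terms with $L\ge b/2$ contribute at most $Cb^{s-\alpha}$, and so does $\mathbb P(G_n^c)$.

If $s<1$, the other terms contribute at most $C\sum_{L\le b/4}L^{s-\alpha}\le Cb^{s-\alpha}$. If $s\ge1$, each of them is at most $Cb^{s-1}\int_{2L}^{4L}u^{-\alpha}du$, and $[2L,4L]\subset[\delta,b]$.

Finally, $b^{s-\alpha}\le Cb^{s-1}\int_\delta^bu^{-\alpha}du$ because $\delta\le b/2$. $\square$

## 4 Lower bounds

Define
$$R_n(\delta)=\inf_{\widetilde\theta}\sup_\Theta\mathbb P\{|\widetilde\theta(Z)-\theta(Z)|>\delta\},$$
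where $\widetilde\theta(Z)$ ranges over all measurable functions of the sample and of $Z$.

**Theorem 4.** *Assume (H1)–(H3). There are $c,c_0>0$ such that, for all large $n$ and $0\le\delta\le c_0b$,*
$$R_n(\delta)\ge c\,\pi_n(\delta)\ \text{ if }s>\alpha,\qquad R_n(\delta)\ge c\ \text{ if }s\le\alpha.$$
*This remains true when $\beta=1$ and the law of $Z$ are known.*

**Proof.** We need to know that near ties really occur, and that near ties at different scales are not too dependent. Write $D_\ell v(x)=2v(x)-v(x+\ell)-v(x-\ell)$. For $V=Z+g$, let $\mathcal T_A(\ell,\varepsilon)$ be the event that some $t\in\mathcal S$ satisfies
$$\ell\le|t-\tau(V)|\le A\ell,\qquad V(t)\ge V(\tau(V))-\varepsilon.$$

**Lemma 4.** *For each $p_1>0$ there are $c>0$ and $A\ge1$ with the following property. Let $g$ be continuous, with $|D_ug|\le u^\alpha$ on $\mathcal S$ for $0<u\le1/4$. Let $U\subset[5/4,7/4]$ be a Borel set with $\mathbb P\{\tau(V)\in U\}\ge p_1$. Then, for $0<\ell\le c$ and $0<\varepsilon\le\ell^\alpha$,*
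$$\mathbb P\big(\mathcal T_A(\ell,\varepsilon)\cap\{\operatorname{dist}(\tau(V),U)\le A\ell\}\big)\ge c\,\varepsilon\ell^{-\alpha}.$$

**Lemma 5.** *If $g$ is continuous, $A\ge1$ and $0<3A\ell'\le\ell\le1$, then*
$$\mathbb P\big(\mathcal T_A(\ell,\varepsilon)\cap\mathcal T_A(\ell',\varepsilon')\big)\le C\,\varepsilon\ell^{-\alpha}\,\varepsilon'\ell'^{-\alpha}.$$

We adapt Assouad's hypercube method (see Tsybakov, 2009), letting the edges that are used depend on the new curve.

*Step 1: the family.* Fix a smooth $\chi$ with values in $[0,1]$, vanishing outside $(-5,5)$, with $\chi'\ge1/10$ on $[-4,-1]$ and $\chi'\le-1/10$ on $[1,4]$. Put $\chi_j(t)=\chi(t/b-j)$, for the finitely many $j$ whose support meets $[0,3]$. Take $\beta=1$ and
$$g_\omega=a\sum_j\omega_j\chi_j,\qquad\omega_j\in\{0,1\},\qquad a=c_1b^{\max(s,\alpha)}.$$
For $c_1$ small, $(g_\omega,1)\in\Theta$ and $|D_ug_\omega|\le Ca\min(1,u^2/b^2)\le u^\alpha$.

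Let $h,\widetilde h$ be the hazards at two neighbouring vertices of the cube. The Kullback–Leibler divergence between the two sample laws is
$$n\,\mathbb E\int_0^{X\wedge3}\{h\log(h/\widetilde h)-h+\widetilde h\}\,dx\le Cna^2b\le Cc_1^2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$ when $c_1$ is small.

Write $\tau_\omega=\tau(Z+g_\omega)$. Let $U_\omega$ be the set of $x\in[5/4,7/4]$ such that $\omega_j=0$ whenever $|j-x/b|\le6$. By full support, $p_0=\mathbb P\{\tau(Z)\in[4/3,5/3]\}>0$. By Theorem 1, $\mathbb P\{\Gamma_b(Z)\le10a\}\le p_0/2$ for $c_1$ small. Outside that event, $|\tau_\omega-\tau(Z)|<b$ for all $\omega$, because $0\le g_\omega\le10a$.

At most 15 indices satisfy $|j-\tau(Z)/b|\le7$. The average of $\mathbb P\{\tau_\omega\in U_\omega\}$ over the cube is therefore at least $2^{-16}p_0=:2p_1$. Hence a proportion at least $p_1$ of the vertices satisfy $\mathbb P\{\tau_\omega\in U_\omega\}\ge p_1$. Call these vertices *good*.

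*Step 2: one bump moves a nearly tied maximum.* Take $A$ from Lemma 4. For a good $\omega$ and $0<\ell\le b/A$, put $V=Z+g_\omega$, $\varepsilon_\ell=\min\{\ell^\alpha,a\ell/(20b)\}$ and
$$E_\ell=\mathcal T_A(\ell,\varepsilon_\ell)\cap\{\operatorname{dist}(\tau_\omega,U_\omega)\le A\ell\}.$$
Lemma 4 gives
$$\mathbb P(E_\ell)\ge c\min\{1,ab^{-1}\ell^{1-\alpha}\}.\tag{8}$$

On $E_\ell$, let $t$ be a nearly tied point. Choose $j$ with $\tau_\omega/b-j\in[-3,-2)$ if $t>\tau_\omega$, and with $\tau_\omega/b-j\in[2,3)$ otherwise. Then $\omega_j=0$, $\chi_j(\tau_\omega)>0$ and $\chi_j(t)-\chi_j(\tau_\omega)\ge\ell/(10b)$.

Let $\omega'$ be obtained by setting $\omega_j=1$. By optimality of $\tau_\omega$ and $\tau_{\omega'}$,
$$V(\tau_\omega)+a\chi_j(\tau_{\omega'})\ge V(\tau_{\omega'})+a\chi_j(\tau_{\omega'})\ge V(t)+a\chi_j(t).$$
It follows that $\chi_j(\tau_{\omega'})-\chi_j(\tau_\omega)\ge\ell/(20b)$. In particular, $\chi_j(\tau_{\omega'})>0$ and $|\tau_{\omega'}-\tau_\omega|\ge3c_2\ell$, where $c_2=1/(60\|\chi'\|_\infty)$.

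*Step 3: testing.* Given $Z$, call an edge in direction $j$ *active* if $\chi_j$ is positive at both its high risk points and these points are more than $2\delta$ apart. Each vertex lies on at most ten active edges.

For any estimate, the conditional error probabilities at the two ends of an active edge sum to at least $1/2$. The sum of the error probabilities over the cube is thus at least $1/20$ times the number of active edges. This is at least $1/40$ times the number of vertices lying on an active edge. By Step 2, for every finite set $\mathcal E$ of positive numbers in $[\delta/c_2,b/A]$,
$$R_n(\delta)\ge\frac{p_1}{40}\min_{\omega\text{ good}}\mathbb P\Big(\bigcup_{\ell\in\mathcal E}E_\ell\Big).\tag{9}$$

*Step 4: the choice of scales.* Put $c_0=\min(1/2,c_2/A)$. Since $R_n$ is nonincreasing and $\pi_n(\delta)\to\pi_n(0)$ as $\delta\downarrow0$, it suffices to treat $\delta>0$.

If $s\le\alpha$ or $\alpha<1$, take $\mathcal E=\{b/A\}$. Then (8) and (9) give $R_n(\delta)\ge cb^{(s-\alpha)_+}$, as required.

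If $s>\alpha>1$, take $\mathcal E=\{\delta/c_2\}$. This gives $R_n(\delta)\ge c\min(1,b^{s-1}\delta^{1-\alpha})$, as required.

If $s>\alpha=1$, let $\mathcal E$ consist of the numbers $(3A)^{-i}b/A$, $i\ge0$, that are at least $\delta/c_2$. There are $J\ge c\log(b/\delta)$ of them. Put $\eta=b^{s-1}$. By (8) and Theorem 1, $\mathbb P(E_\ell)\asymp\eta$. By Lemma 5, $\mathbb P(E_\ell\cap E_{\ell'})\le C\eta^2$ for distinct $\ell,\ell'\in\mathcal E$. The second moment inequality gives
$$\mathbb P\Big(\bigcup_{\ell\in\mathcal E}E_\ell\Big)\ge\frac{c(J\eta)^2}{J\eta+(J\eta)^2}\ge c'\pi_n(\delta).\qquad\square$$

Theorems 3 and 4 together give the following.

**Corollary 1.** *Under (H1)–(H3), $R_n(0)\to0$ if and only if $\alpha<\min(s,1)$. If $s>\alpha$, then $R_n(\delta)\asymp\pi_n(\delta)$ uniformly for $0\le\delta\le c_0b$, and in particular:*

1. *If $\alpha<1$, then $R_n(\delta)\asymp n^{-(s-\alpha)/(2s+1)}$ on this whole range.*
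2. *If $\alpha=1$, then $R_n(be^{-y})\asymp\min\{1,\,y\,n^{-(s-1)/(2s+1)}\}$ for $y\ge\log(1/c_0)$.*
3. *If $1<\alpha<2$ and $r_n=n^{-(s-1)/((\alpha-1)(2s+1))}$, then $R_n(yr_n)\asymp y^{1-\alpha}$ for $1\le y\le c_0b/r_n$.*

**Remark 2.** In case 1, locating the point exactly is no harder, up to a constant, than locating it within $c_0b$. In case 3 we have $b/r_n\to\infty$, so the polynomial tail holds for arbitrarily large $y$. Consequently, for no estimate can $(\widetilde\theta(Z)-\theta(Z))/r_n$ be asymptotically normal, uniformly over $\Theta$, with bounded mean and variance. This concerns a random new curve; we make no claim about limit laws conditional on $Z=z$.

**Remark 3.** Lemma 4 with $g=0$ and $U=[5/4,7/4]$ shows that Theorem 1 is sharp. For all small $\ell$ and all $\varepsilon>0$,
$$\mathbb P\{\Gamma_\ell(Z)\le\varepsilon\}\asymp\min(1,\varepsilon\ell^{-\alpha}).$$

## 5 Proofs of technical lemmas

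**Proof of Lemma 1.** Write $\Gamma=\Gamma_L(V)$, $\Omega=\Omega(x_0,2L)$, $w=w(2L)$ and $x_1=\tau(V+Y)$. On $\{L<d\le2L\}$,
$$\Gamma\le V(x_0)-V(x_1)\le Y(x_1)-Y(x_0)\le\Omega.$$
By independence, and since $k+2\le4$,
$$\mathbb E[\Omega^k\mathbf 1\{\Omega\ge\Gamma\}\mid V]\le w^k\min(1,w^2/\Gamma^2).$$
Finally,
$$\mathbb E\min(1,w^2/\Gamma^2)\le\int_0^1\mathbb P\{\Gamma\le w/\sqrt u\}\,du\le2mwL^{-\alpha}.\qquad\square$$

**Proof of Lemma 2.** Let $v=\sum_ja_j\psi_j$ be a finite sum with $\sum a_j^2=1$. The supports have bounded overlap, so $\int v^2+r^6\int(v''')^2\le Cr$. By (2),
$$1/f(u)\le Cr^{-1-2\alpha}(1+r|u|)^6.$$
Plancherel's identity therefore gives $\int|\widehat v|^2/f\le Cr^{-2\alpha}$. By Fourier inversion and the Cauchy–Schwarz inequality, every contrast satisfies
$$\Big(\int v\,d\mu\Big)^2\le Cr^{-2\alpha}\operatorname{Var}\int Z\,d\mu.$$
The supremum of the left side over $(a_j)$ is $\sum_j(\int\psi_jd\mu)^2=\sigma^{-2}\operatorname{Var}\int Yd\mu$. Take $\kappa^2=1/(2C)$. $\square$

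**Proof of Lemma 3.** Let $G_n'$ be the event that $\sum_ie^{(B+1)\|Z_i\|_\infty}\le Cn$ and that each of the following holds for at least $cn$ indices:

- $X_i>3$ and $1\le Z_i\le2$ on $[1/2,3]$;
- $X_i>3$ and $-2\le Z_i\le-1$ on $[1/2,3]$;
- $X_i\in\mathcal S$.

Each condition has probability bounded below on $\Theta$, by full support and the bound $|\log h^z|\le B+B\|z\|_\infty$. The variable $e^{(B+1)\|Z\|_\infty}$ has all moments. So, for suitable constants, $\mathbb P(G_n'^c)=\mathcal O(n^{-q})$ for every $q$.

On $G_n'$, for $x\in[1/2,3]$ and $\beta'\in[1/B,B]$,
$$cn\le S_n\le Cn,\qquad|\partial_{\beta'}S_n|\le Cn,\qquad\partial^2_{\beta'}\log S_n\ge c'.$$
For the last inequality, note that $\partial^2_{\beta'}\log S_n$ is a weighted variance of the $Z_i(x)$, and that each of the first two groups carries a fixed share of the weight. Hence $\mathcal L''\le-c''n$, and $|\widehat\beta-\beta|\le C|\mathcal L'(\beta)|/n$.

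Include the curves in the initial $\sigma$-field, and let
$$M_i(x)=N_i(x)-\int_0^{x\wedge X_i}h^{Z_i}(u)\,du,\qquad M=\sum_iM_i.$$
The score is $\mathcal L'(\beta)=\sum_i\int_{\mathcal S}\{Z_i-\partial_{\beta'}\log S_n(\cdot,\beta)\}\,dM_i$. It is the terminal value of a martingale with quadratic variation at most $4n\max_i\|Z_i\|_\infty^2$. The Burkholder–Davis–Gundy inequality gives, for every $p$,
$$\|(\widehat\beta-\beta)\mathbf 1_{G_n'}\|_p\le C_p\sqrt{\log n/n}\le C_p'b^s.\tag{10}$$

Let $\lambda=e^g$. On $G_n'$ we have $\widehat\lambda-\lambda=\rho:=\rho_1+\rho_2+\rho_3$ on $\mathcal S$, where
$$\begin{aligned}
\rho_1&=K_b*\lambda-\lambda,\\
\rho_2(x)&=\int K_b(x-u)\frac{\mathbf 1\{S_n(u,\beta)\ge cn\}}{S_n(u,\beta)}\,dM(u),\\
\rho_3(x)&=\mathbf 1_{G_n'}\int K_b(x-u)\Big\{\frac1{S_n(u,\widehat\beta)}-\frac1{S_n(u,\beta)}\Big\}\,dN(u).
\end{aligned}$$
Taylor's formula gives $|\rho_1|\le Cb^s$. If $s>1$, it also gives $|\rho_1'|\le Cb^{s-1}$. If $s\le1$, then $\rho_1$ is $s$-Hölder with bounded constant.

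The number $\nu(x)$ of failures in $[x-b,x+b]$ is binomial with mean at most $Cnb$, so $\|\nu(x)\|_p\le C_pnb$. For $k=0,1$, the martingale defining $\rho_2^{(k)}(x)$ has quadratic variation at most $C\nu(x)(nb^{1+k})^{-2}$. Also
$$|\rho_3^{(k)}(x)|\le C\mathbf 1_{G_n'}|\widehat\beta-\beta|\,\nu(x)/(nb^{1+k}).$$
Using $(nb)^{-1/2}=b^s$, (10) and Hölder's inequality, we obtain
$$\|(\rho_2+\rho_3)^{(k)}(x)\|_p\le C_pb^{s-k}.$$

Integrate the derivative over intervals of length at most $b$, and cover longer intervals by such intervals. This gives
$$\Big\|\sup_{t\in\mathcal S,\,|t-x|\le L}|\rho(t)-\rho(x)|\Big\|_p\le w_p(L),\qquad\|\rho(x)\|_p\le C_pb^s.$$
In particular, $\|\sup_{\mathcal S}|\rho|\|_p\le C_pb^{s-1/p}$. So the event $G_n=G_n'\cap\{\sup_{\mathcal S}|\rho|\le e^{-B}/2\}$ has the required probability. On $G_n$,
$$\Delta=\widehat\beta^{-1}\log(1+\rho/\lambda)+(\widehat\beta^{-1}-\beta^{-1})g,$$
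and therefore
$$|\Delta(t)-\Delta(x)|\le C|\rho(t)-\rho(x)|+C\big(|\rho(x)|+|\widehat\beta-\beta|\big)|t-x|^{s\wedge1}.$$
The lemma follows after enlarging $C_p$. $\square$

The proof of Lemma 4 requires a bound on how fast the path falls away from its maximum.

**Lemma 6.** *For continuous $g$, $0<\ell\le1/4$ and $\tau=\tau(Z+g)$,*
$$\mathbb E[D_\ell Z(\tau);\ 1+\ell\le\tau\le2-\ell]\le C\ell^\alpha.$$

**Proof.** Let $Y$ be centred, stationary and Gaussian, with spectral density $f(u)(1-\cos u\ell)/4$. It is dominated, and it has the law of $(Z(\cdot+\ell)-Z(\cdot))/\sqrt8$.

Since $\alpha<2$, we can choose $\gamma$ with $(\alpha-1)_+<\gamma<\alpha/2$. By (2),
$$\mathbb E(Y(t)-Y(x))^2\le C\int|u(t-x)|^{2\gamma}\min(1,u^2\ell^2)|u|^{-1-2\alpha}du\le C\ell^{2\alpha-2\gamma}|t-x|^{2\gamma}.$$
By Kolmogorov's continuity theorem and rescaling, $\Omega(x,L)=\sup_{|t-x|\le L}|Y(t)-Y(x)|$ satisfies
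$$\|\Omega(x,L)\|_4\le C\ell^{\alpha-\gamma}L^\gamma.\tag{11}$$

Use (4) with this $Y$, and put $x_0=\tau(Z'+g)$. Then $\mathbb EY(x_0)=0$. Theorem 1 and Lemma 1 with $k=1$ give
$$\mathbb EY(\tau)\le C\ell^\alpha+C\sum_{i\ge0}\ell^{2\alpha-2\gamma}(2^i\ell)^{2\gamma-\alpha}\le C\ell^\alpha.$$

For a contrast $\mu$, both $Y(x)$ and $D_\ell Z(x)/8$ have covariance
$$\frac14\int e^{iux}\,\overline{\widehat\mu(u)}\,(1-\cos u\ell)f(u)\,du$$
with $\int Z\,d\mu$. The centred Gaussian process $Y-D_\ell Z/8$ is thus independent of the increments of $Z$, and hence of $\tau$. Consequently,
$$\mathbb ED_\ell Z(\tau)=8\,\mathbb EY(\tau)\le C\ell^\alpha.$$

It remains to remove the two boundary intervals. The process $D_\ell Z$ has the law of $\sqrt8\,(Y(\cdot-\ell)-Y(\cdot))$. By (11), the expected supremum of $|D_\ell Z|$ over a fixed interval of length $\ell$ is at most $C\ell^\alpha$. $\square$

**Proof of Lemma 4.** Put $r=\Lambda\ell$, where the constant $\Lambda\ge\max(1,\kappa^{-1/\alpha})$ is chosen below, and assume $r\le1/12$. Use (4) with the process of Lemma 2. Write $\tau=\tau(V)$ and $\eta=\varepsilon/\sigma\le1$.

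On $\{1+3r\le\tau\le2-3r\}$ we have $0\le V(\tau)-V(\tau+3r)\le D_{3r}V(\tau)$. By Lemma 6, the assumption on $g$, (7) and Markov's inequality, the event
$$E=\{\tau\in U,\ \ V(\tau+3r)\ge V(\tau)-A_1\sigma,\ \ |\xi_{j(\tau)}|\le A_1\}$$
has probability at least $p_1/2$, for some $A_1$ not depending on $\Lambda$.

Put $W_j=V-\sigma\xi_j\psi_j$, which is independent of $\xi_j$, and
$$F_j(y)=\psi_j\big(\tau(W_j+\sigma y\psi_j)\big).$$
Adding the optimality inequalities at two values of $y$ shows that $F_j$ is nondecreasing.

On $E\cap\{\tau\in I_j\}$, the values of $W_j$ at $\tau$ and $\tau+3r$ are both within $3A_1\sigma$ of $\max_{\mathcal S}W_j$. The values of $\psi_j$ at these points are $1$ and $0$. Put $A_2=9A_1$. Comparing the maximisers at $y=A_2$ and $y=-A_2$ with these two points gives
$$F_j(A_2)\ge2/3,\qquad F_j(-A_2)\le1/3.$$

For any bounded nondecreasing $F$ and a standard normal $\xi$, integration over $[-A_2,A_2+\eta]$ gives
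$$\mathbb E[F(\xi)-F(\xi-\eta)]\ge\eta\,\varphi(A_2+1)\{F(A_2)-F(-A_2)\}.$$
Define
$$\tau_j=\tau(V-\varepsilon\psi_j),\qquad Q_j=\psi_j(\tau)-\psi_j(\tau_j)=F_j(\xi_j)-F_j(\xi_j-\eta)\in[0,1].$$
Conditioning on $W_j$ in each term, we obtain
$$\sum_{j:\,I_j\cap U\ne\emptyset}\mathbb EQ_j\ge\frac{p_1}6\,\eta\,\varphi(A_2+1)=:c_3\,\varepsilon r^{-\alpha},\tag{12}$$
where $c_3$ does not depend on $\Lambda$.

At most five $Q_j$ are nonzero. If one of those in (12) is nonzero, then $\operatorname{dist}(\tau,U)\le3r$ by (5). Moreover,
$$V(\tau)-V(\tau_j)\le\varepsilon Q_j,\qquad Q_j\le C|\tau-\tau_j|/r.$$
By Theorem 1, the contribution to (12) of displacements $|\tau-\tau_j|>A\ell$ is at most
$$5\,\mathbb P\{\Gamma_{A\ell}(V)\le\varepsilon\}\le C\varepsilon r^{-\alpha}(\Lambda/A)^\alpha.$$
The contribution of displacements smaller than $\ell$ is at most
$$C\sum_{L=\ell/2,\,\ell/4,\dots}\frac Lr\,\mathbb P\{\Gamma_L(V)\le C\varepsilon L/r\}\le C\varepsilon r^{-\alpha}\Lambda^{\alpha-2}.$$

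Choose $\Lambda$, and then $A\ge3\Lambda$, so large that each contribution is at most $c_3\varepsilon r^{-\alpha}/4$. The remaining $Q_j$ sum to at most five times the indicator of the event in the lemma. That event therefore has probability at least $c_3\varepsilon(\Lambda\ell)^{-\alpha}/10$. $\square$

**Proof of Lemma 5.** Take independent processes $Y=\sigma\sum\xi_j\psi_j$ and $\widetilde Y=\widetilde\sigma\sum\widetilde\xi_i\widetilde\psi_i$ from Lemma 2, at the scales $r=\ell/3$ and $\widetilde r=\ell'/3$. Both are dominated. Up to a constant, we can thus write $Z=Z''+Y+\widetilde Y$ with independent Gaussian terms, and (7) holds for each of the two families of coefficients.

Fix $j,i$. Condition on $Z''$ and on all coefficients except $(y,\widetilde y)=(\xi_j,\widetilde\xi_i)$, so that
$$V=W+\sigma y\psi_j+\widetilde\sigma\widetilde y\widetilde\psi_i.$$
Suppose that both near ties occur and that $\tau=\tau(V)\in I_j\cap\widetilde I_i$. By (5) and $A\ell'\le r$, the maximiser, the closer tied point and the farther tied point lie respectively in
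$$\{\psi_j=\widetilde\psi_i=1\},\qquad\{\psi_j=1,\ \widetilde\psi_i=0\},\qquad\{\psi_j=\widetilde\psi_i=0\}.$$
Let $m_1,m_2,m_3$ be the maxima of $W$ over these subsets of $\mathcal S$. Then
$$0\le m_1+\widetilde\sigma\widetilde y-m_2\le\varepsilon',\qquad0\le m_1+\sigma y+\widetilde\sigma\widetilde y-m_3\le\varepsilon.$$
So $(y,\widetilde y)$ lies in a parallelogram of area $\varepsilon\varepsilon'/(\sigma\widetilde\sigma)$.

Increasing both coordinates from such a point leaves $\tau$ unchanged. As in the proof of (6), $\varphi(y)\varphi(\widetilde y)$ is at most the conditional expectation of $\xi_j^+\widetilde\xi_i^+\mathbf 1\{\tau\in I_j\cap\widetilde I_i\}$. Summing over $j$ and $i$ bounds the probability by
$$\frac{\varepsilon\varepsilon'}{\sigma\widetilde\sigma}\,\mathbb E\big[\xi^+_{\lfloor\tau/r\rfloor}\,\widetilde\xi^+_{\lfloor\tau/\widetilde r\rfloor}\big].$$
The expectation is bounded, by the Cauchy–Schwarz inequality and (7). $\square$
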